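\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{dff}{Definition}

\newcommand{\lea}{<^+}
\newcommand{\eqa}{=^+}
\newcommand{\lem}{\stackrel{\ast}{<}}
\newcommand{\gem}{\stackrel{\ast}{>}}
\newcommand{\eqm}{\stackrel{\ast}{=}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\Sg}{\mathbf{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Net}{\mathcal{N}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\title{On the Complexity of Informative Quantum Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epstein showed that a fixed measurement produces almost no algorithmic
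self-information on most pure states. We determine what happens when the
measurement is chosen after the state. For all but an $\exp(-2^{n/2})$ fraction
of $n$ qubit pure states and every $s$ above a constant, the largest
self-information produced by a measurement with an $s$ bit description,
relativized to that measurement, is $\min\{n,\max\{0,2\log s-n\}\}\pm O(1)$. We
prove a corresponding formula for uniformly rotated mixed states of every
spectrum, and sharp moment bounds for fixed measurements.
\end{abstract}

\section{Introduction}

A state of $n$ qubits has exponentially many parameters, yet by Holevo's bound
\cite{Hol73} it conveys at most $n$ classical bits. Epstein \cite{Eps21} found a
stronger obstruction in the algorithmic setting: a typical state, fed to a fixed
apparatus, yields only a constant amount of self-information. This paper
determines how complex the apparatus must be to overcome that obstruction. We use
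Epstein's definition, in which $\ii(x:y/z)$ is the algorithmic information
between strings $x$ and $y$ given $z$ (see Section \ref{sec:conv}).

\medskip
\noindent\textbf{Definition} (\cite{Eps21})\textbf{.} \textit{For probabilities
$p$ and $q$ over strings,
$\ii(p:q/z)=\log\sum_{x,y}2^{\ii(x:y/z)}p(x)q(y)$.}
\medskip

A measurement, or POVM, $E$ turns a state $\sigma$ into a probability $E\sigma$
over outcomes. Throughout, POVMs have finitely many outcomes and complex rational
entries, so that they can be encoded as strings. The \emph{signal} of $E$ on
$\sigma$ is the self-information
\[
\Sg_E(\sigma)=\ii(E\sigma:E\sigma/E).
\]
Conditioning on $E$ means that the description of the apparatus does not itself
count as signal. The main theorem of \cite{Eps21} is that
$\int 2^{\Sg_E(\psi)}d\Lambda=O(1)$, where $\Lambda$ is the uniform distribution
on pure states. It bounds the fraction of states with $k$ bits of signal by
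$O(2^{-k})$. These exceptional states depend on $E$. If $E$ can be any measurement
with an $s$ bit description, a union bound limits the signal of a typical state
only to about $s$ bits, which is vacuous once $s>n$.

We show that the signal in fact stays bounded until $s$ reaches $2^{n/2}$, and we
find its value beyond that point. Below, $\K$ is prefix Kolmogorov complexity.

\medskip
\noindent\textbf{Theorem.} \textit{There is a constant $c$ such that for all $n$
qubit pure states $\ket\psi$ outside a set of $\Lambda$-measure at most
$\exp(-2^{n/2})$, and for all $s\geq c$,}
\[
\max_{E\,:\,\K(E/n)\leq s}\Sg_E(\psi)=\min\{n,\max\{0,\,2\log s-n\}\}\pm O(1).
\]

This is the pure case of Theorem \ref{thr:main}, which gives the formula for a
uniformly rotated mixed state of any spectrum. For pure states the cost can also
be counted in gates: for $O(1)\leq k\leq n-O(1)$, obtaining $k$ bits of signal from
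a typical state takes $\Theta(2^{(n+k)/2}/n)$ gates (Corollary \ref{cor:gates}).

For a fixed measurement, Theorem \ref{thr:moments} strengthens the bound of
\cite{Eps21} to
\[
\Big(\int 2^{t\,\Sg_E(\psi)}d\Lambda\Big)^{1/t}=O(1)
\qquad\text{for all }1\leq t\leq 2^{n/2},
\]
and shows that this range of $t$ has the optimal order. By Theorem \ref{thr:tail},
for $k$ above a constant the fraction $O(2^{-k})$ improves to
$\exp(-\Omega(2^{(n+k)/2}))$.

\section{Related Work}

Background on Kolmogorov complexity is in \cite{LV08}, and conservation of
information between strings is developed in \cite{Lev84}. In \cite{Eps19}, the
universal semi-density matrix of \cite{Gac01} is used to define information
between quantum states. The theorem of \cite{Eps21} is derived from that notion,
and the information between probabilities is studied further in \cite{Eps23}. The
closest later results are those reported in \cite{Eps24}. There the first moment
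bound is extended to mixtures of independent uniform pure states. It is also
stated that a prior $\Gamma\leq 2^d\Lambda$ has
$\log\int2^{\Sg_E}d\Gamma\leq d+O(1)$ when $E$ is the measurement in a pointer
basis. Theorem \ref{thr:moments} contains the first statement, and Corollary
\ref{cor:prior} improves the second exponentially.

Several of our techniques come from other areas. Concentration of measure is
applied to random states in \cite{HLW06}, and in \cite{ASW10} R\'enyi entropies
are treated as norms of the state vector. In \cite{LMS98}, the moments of a norm
on the sphere are determined by its mean and its maximum. Once Proposition
\ref{prp:renyi} is available, Theorem \ref{thr:tail} follows by that standard
argument. In \cite{BMW09,BCHKP21}, concentration is combined with a union bound
over measurement strategies with short descriptions. The fact that $s$ bits can
specify a vector with squared overlap about $s/2^n$ with a given state underlies
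Raz's $O(2^{n/2})$ bit protocol for the vector in subspace problem \cite{Raz99};
see also \cite{GS19}. Our lower bound uses this idea. It must also handle many
eigenvectors at once, and ensure that the favored outcomes cannot be identified
from the measurement.

\section{Conventions}
\label{sec:conv}

Logarithms are in base 2, and $N=2^n$ with $n\geq1$. The relations $\lea$ and
$\eqa$ hold up to an additive constant, and $\lem$, $\gem$, $\eqm$ hold up to a
positive multiplicative constant. All constants depend only on the universal
machine and the fixed encodings.

Let $\K(x/z)$ be the prefix complexity of $x$ given $z$, and put
$\m(x/z)=2^{-\K(x/z)}$, so that $\sum_x\m(x/z)\leq1$. By the coding theorem
\cite{LV08}, if a fixed function $w(x/z)\geq0$ is lower computable and
$\sum_xw(x/z)\leq1$ for all $z$, then $w(x/z)\lem\m(x/z)$. We set
$\ii(x:y/z)=\K(x/z)+\K(y/z)-\K(x,y/z)$.

A matrix is \emph{elementary} if its entries have rational real and imaginary
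parts. The Schatten $p$-norm is $\|\cdot\|_p$. A POVM $E$ on $n$ qubits is a
finite family of nonzero elementary positive semidefinite $N\times N$ matrices
$E_x$, indexed by strings, whose sum is $I$. It is encoded as the sorted list of
pairs $(x,E_x)$. For a density matrix $\sigma$, let $E\sigma(x)=\Tr E_x\sigma$. We
abbreviate $\Sg_E(\ket\psi\!\bra\psi)$ to $\Sg_E(\psi)$. States need not be
elementary or computable.

The letter $U$ denotes a Haar random $N\times N$ unitary, and $A_U=UAU^*$. If
$\rho$ is pure, then $\rho_U$ has distribution $\Lambda$. We use the following
inequality from \cite[Corollary 17]{MM13}. If a real function $f$ on the unitary
group is $\ell$-Lipschitz with respect to $\|\cdot\|_2$, then for all $s>0$,
\begin{equation}
\label{eq:conc}
\Pr\big[f(U)>\Ex f(U)+\ell\sqrt{12s/N}\big]\leq e^{-s}.
\end{equation}

\section{Information}
\label{sec:info}

We first show that self-information is the R\'enyi divergence of order two from
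$\m$.

\begin{prp}
\label{prp:renyi}
For every probability $p$ and string $z$,
$2^{\ii(p:p/z)}\eqm\sum_xp(x)^2/\m(x/z)$.
\end{prp}
\begin{proof}
Omit $z$ and put $v(x)=p(x)/\m(x)$, so that
$2^{\ii(p:p)}=\sum_{x,y}\m(x,y)v(x)v(y)$. Since $\m(x,x)\gem\m(x)$, the diagonal
terms sum to $\gem\sum_x\m(x)v(x)^2$. For the other direction, use
$v(x)v(y)\leq(v(x)^2+v(y)^2)/2$. The coding theorem gives
$\sum_y\m(x,y)\lem\m(x)$ and $\sum_x\m(x,y)\lem\m(y)$, so the whole sum is
$\lem\sum_x\m(x)v(x)^2$.
\end{proof}

For Hermitian $A$, define $Q_E(A)=\sum_x(\Tr E_xA)^2/\m(x/E)$. Proposition
\ref{prp:renyi} and the Cauchy--Schwarz inequality give, for density matrices
$\sigma$,
\begin{equation}
\label{eq:SQ}
2^{\Sg_E(\sigma)}\eqm Q_E(\sigma)\geq1.
\end{equation}
The function $Q_E^{1/2}$ is a seminorm on Hermitian matrices. Also,
$X\mapsto Q_E(XX^*)^{1/4}$ is a seminorm on $N\times r$ matrices for every $r$,
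because it is a weighted $\ell_4$ norm of the numbers $\|E_x^{1/2}X\|_2$.

\begin{lmm}
\label{lmm:Q}
There is a constant $c_0$ such that for every POVM $E$:
\begin{enumerate}
\item[(a)] $Q_E(A)\leq c_0N\|A\|_2^2$ for Hermitian $A$;
\item[(b)] $\Ex\,Q_E(\sigma_U)\leq2c_0$ for positive semidefinite $\sigma$ with
$\Tr\sigma\leq1$.
\end{enumerate}
\end{lmm}
\begin{proof}
The probability $x\mapsto\Tr E_x/N$ is computable from $E$, so
$1/\m(x/E)\leq c_0N/\Tr E_x$ for a constant $c_0$. By Cauchy--Schwarz,
$(\Tr E_xA)^2\leq(\Tr E_x)(\Tr E_xA^2)$. Summing over $x$ gives (a).

Since $Q_E$ is convex and $Q_E(0)=0$, it suffices to prove (b) for pure $\sigma$.
The average of $(\ket\psi\!\bra\psi)^{\otimes2}$ is the normalized projector onto
the symmetric subspace. Hence
\[
\int\bra\psi E_x\ket\psi^2d\Lambda=\frac{(\Tr E_x)^2+\Tr E_x^2}{N(N+1)}
\leq\frac{2(\Tr E_x)^2}{N^2},
\]
and $\Ex\,Q_E(\sigma_U)\leq2c_0\sum_x\Tr E_x/N=2c_0$.
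\end{proof}

\begin{dff}[Profile]
Let $\rho$ be an $n$ qubit density matrix with eigenvalues
$\lambda_1\geq\dots\geq\lambda_N$, and set $\lambda_i=0$ for $i>N$. The profile of
$\rho$ is
\[
\Phi_\rho(s)=
\begin{cases}
1+s^2\lambda_1^2/N, & 0<s\leq N,\\[2pt]
1+N\sum_{i\leq s/N}\lambda_i^2, & s\geq N.
\end{cases}
\]
We also write $\tau=\sqrt N/\lambda_1$, so that $\tau\geq\sqrt N$.
\end{dff}

For pure $\rho$, the profile is $1+\min\{s,N\}^2/N$. Every profile is
nondecreasing, is constant for $s\geq N^2$, and satisfies
\begin{equation}
\label{eq:double}
\Phi_\rho(2s)\leq4\Phi_\rho(s),\qquad\Phi_\rho(\tau)\leq2.
\end{equation}
For $s<N$, the first inequality holds because
$\Phi_\rho(2s)=1+\min\{2s,N\}^2\lambda_1^2/N$. For $s\geq N$, it holds because
$\lfloor2s/N\rfloor\leq3\lfloor s/N\rfloor$ and the $\lambda_i$ are
nonincreasing. The second follows from $\Phi_\rho(s)\leq1+(s/\tau)^2$, which is
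true in both ranges.

\begin{lmm}
\label{lmm:conc}
There is a constant $c_1$ with the following property. Let $\rho$ be a density
matrix, let $\F$ be a finite nonempty set of POVMs, and let
$G(U)=\max_{E\in\F}Q_E(\rho_U)^{1/4}$. For $s>0$, each of the events
$G-\Ex G>c_1\sqrt{s/\tau}$ and $\Ex G-G>c_1\sqrt{s/\tau}$ has probability at most
$e^{-s}$.
\end{lmm}
\begin{proof}
By Lemma \ref{lmm:Q}(a) and $\|XX^*\|_2\leq\|X\|_2^2$, the seminorm
$Q_E(XX^*)^{1/4}$ is at most $(c_0N)^{1/4}\|X\|_2$. Its value at $X=U\rho^{1/2}$
is $Q_E(\rho_U)^{1/4}$, and
$\|(U-U')\rho^{1/2}\|_2\leq\sqrt{\lambda_1}\|U-U'\|_2$. So $G$ is
$\ell$-Lipschitz with $\ell^2=\sqrt{c_0N}\lambda_1=\sqrt{c_0}\,N/\tau$. Apply
\eqref{eq:conc} to $G$ and $-G$, with $c_1^2=12\sqrt{c_0}$.
\end{proof}

\begin{lmm}
\label{lmm:upper}
There is a constant $c_2$ such that for every POVM $E$, density matrix $\rho$ and
$s>0$,
\[
\Pr[Q_E(\rho_U)>c_2\Phi_\rho(s)]\leq e^{-s}.
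\]
\end{lmm}
\begin{proof}
Suppose $s\leq N$. By Lemmas \ref{lmm:Q}(b) and \ref{lmm:conc}, with probability
at least $1-e^{-s}$,
\[
Q_E(\rho_U)\leq\big((2c_0)^{1/4}+c_1\sqrt{s/\tau}\big)^4
\lem1+(s/\tau)^2=\Phi_\rho(s).
\]

Suppose $s>N$. Put $j=\lfloor s/N\rfloor$ and
$M=N\sum_{i\leq j}\lambda_i^2=\Phi_\rho(s)-1$. Split the spectral decomposition as
$\rho=\rho'+\rho''$, where $\rho'$ carries the $j$ largest eigenvalues. Lemma
\ref{lmm:Q}(a) gives $Q_E(\rho'_U)\leq c_0M$ for every $U$.

Let $f(U)=Q_E(\rho''_U)^{1/2}$. Since
$\|\rho''_U-\rho''_{U'}\|_2\leq2\lambda_{j+1}\|U-U'\|_2$, Lemma \ref{lmm:Q} shows
that $f$ is $2\sqrt{c_0N}\lambda_{j+1}$-Lipschitz and has mean at most
$\sqrt{2c_0}$. Moreover $s\lambda_{j+1}^2\leq2Nj\lambda_{j+1}^2\leq2M$. By
\eqref{eq:conc}, with probability at least $1-e^{-s}$ we have
$f(U)\leq\sqrt{2c_0}+\sqrt{96c_0M}$. In that case
\[
Q_E(\rho_U)\leq\big(\sqrt{c_0M}+f(U)\big)^2\lem1+M.\qedhere
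\]
\end{proof}

\section{Measurements}
\label{sec:meas}

We now construct measurements that match Lemma \ref{lmm:upper}. By Proposition
\ref{prp:renyi}, an outcome contributes to the signal when it is both likely and
complex given $E$. Likelihood alone is not enough. For example,
$\Sg_E(\ket{0^n})=O(1)$ for every $E$, because the outcome distribution is
computable from $E$. We therefore use bases whose vectors are permuted by one
fixed group. Averaging over the group will show that the basis does not reveal
which outcomes are likely.

Let $u$ be a power of two with $1\leq u\leq N^2$. Put
\[
(L,j)=(u,1)\quad\text{if }u\leq N,\qquad\qquad
(L,j)=(N^2/u,\,u/N)\quad\text{if }u\geq N.
\]
In both cases $Lj\leq N$, $Lj^2=u$, and
\begin{equation}
\label{eq:Lj}
\Phi_\rho(u)-1=\frac{(Lj)^2}{N}\sum_{i\leq j}\lambda_i^2.
\end{equation}
Divide the qubits into three registers of dimensions $L$, $N/(Lj)$ and $j$, each
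with its basis indexed by bit strings. Lemma \ref{lmm:net} in the appendix
provides a set $\Net_j$ of at most $2^{5j^2}$ elementary $j\times j$ unitaries.

\begin{dff}[The family $\F_u$]
Let $W=(W_z)$ assign a member of $\Net_j$ to each $z\in\{0,1\}^{\log L}$. For
basis labels $a,b,r$ of the three registers, put
\[
\ket{\phi^W_{abr}}=\frac1{\sqrt L}\sum_z(-1)^{a\cdot z}
\ket z\otimes\ket b\otimes W_z\ket r.
\]
Let $E^W$ be the POVM whose outcome $abr\in\{0,1\}^n$ has the matrix
$\ket{\phi^W_{abr}}\!\bra{\phi^W_{abr}}$. The family $\F_u$ consists of all the
$E^W$.
\end{dff}

These vectors are the image of the computational basis under Hadamard gates on the
first register followed by the unitary $\sum_z\ket z\!\bra z\otimes I\otimes W_z$.
So they form an orthonormal basis, and their projectors are elementary. Given $n$,
a member of $\F_u$ is described by $u$ in unary followed by $L$ indices of $5j^2$
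bits each. Thus, for a constant $c_3\geq1$,
\begin{equation}
\label{eq:size}
|\F_u|\leq2^{5u},\qquad\K(E/n)\leq c_3u\quad\text{for all }E\in\F_u.
\end{equation}

\begin{lmm}
\label{lmm:mean}
For every density matrix $\rho$,
$\Ex\max_{E\in\F_u}Q_E(\rho_U)\geq\Phi_\rho(u)/65$.
\end{lmm}
\begin{proof}
List $\lambda_1,\dots,\lambda_j$ as $\mu_r$, for $r\in\{0,1\}^{\log j}$, and let
$\ket{e_r}$ be corresponding orthonormal eigenvectors of $\rho$.

We first adapt a measurement to a Haar random unitary $V$. For each $z$, let $B_z$
be the $j\times j$ matrix whose $(r',r)$ entry is $\bra{z,0,r'}V\ket{e_r}$. Using
Lemma \ref{lmm:net}, let $W_z$ be the first member of $\Net_j$ with
$\re\Tr W_z^*B_z\geq\|B_z\|_1/2$. The POVM $E=E^W$ is a function of $V$. The
overlaps $\alpha_r=|\bra{\phi^W_{00r}}V\ket{e_r}|$ satisfy
\[
\sum_r\alpha_r\geq\frac1{\sqrt L}\sum_z\re\Tr W_z^*B_z
\geq\frac1{2\sqrt L}\sum_z\|B_z\|_1.
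\]
Each $B_z$ is distributed as a $j\times j$ corner of a Haar unitary. So Lemma
\ref{lmm:block} in the appendix gives
\begin{equation}
\label{eq:overlap}
\frac1j\sum_r\Ex\,\alpha_r\geq\frac{\sqrt L}{2j}\sqrt{\frac{j^3}{2N}}
=\sqrt{\frac{Lj}{8N}}.
\end{equation}

We next move the favored outcomes without changing $E$. Let $a,b,h$ be uniform
basis labels of the three registers, independent of each other and of $V$. Define
unitaries $T$ and $P$ by
\[
T\ket{z,y,r}=(-1)^{a\cdot z}\ket{z,y\oplus b,r},\qquad
P\ket{e_r}=\ket{e_{r\oplus h}},
\]
where $P$ is the identity on the orthogonal complement of the $\ket{e_r}$. By
invariance of Haar measure, $U=TVP$ is Haar distributed.

Let $x_r$ be the outcome $(a,b,r\oplus h)$. Since
$T\ket{\phi^W_{00r}}=\ket{\phi^W_{abr}}$ for every $r$,
\[
\Tr E_{x_r}\rho_U\geq\mu_r\,|\bra{\phi^W_{x_r}}U\ket{e_r}|^2
=\mu_r\,\alpha_{r\oplus h}^2.
\]
The outcomes $x_r$ are distinct, so
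\begin{equation}
\label{eq:planted}
Q_E(\rho_U)\geq\sum_r\mu_r^2\,\frac{\alpha_{r\oplus h}^4}{\m(x_r/E)}.
\end{equation}
For fixed $r$, the string $x_r$ is uniform on $\{0,1\}^n$ and independent of $E$.
Therefore $\Ex\,\m(x_r/E)\leq1/N$. Also, $\Ex\,\alpha_{r\oplus h}$ is the left side
of \eqref{eq:overlap}. By the inequalities of Cauchy--Schwarz and Jensen,
\[
\Ex\,\frac{\alpha_{r\oplus h}^4}{\m(x_r/E)}
\geq\frac{(\Ex\,\alpha_{r\oplus h}^2)^2}{\Ex\,\m(x_r/E)}
\geq N(\Ex\,\alpha_{r\oplus h})^4\geq\frac{(Lj)^2}{64N}.
\]
As $E\in\F_u$, equations \eqref{eq:planted} and \eqref{eq:Lj} show that the
expected maximum is at least $(\Phi_\rho(u)-1)/64$. It is also at least $1$ by
\eqref{eq:SQ}. The larger of these two numbers is at least $\Phi_\rho(u)/65$.
\end{proof}

\begin{lmm}
\label{lmm:lower}
For every density matrix $\rho$, with probability at least $1-e^{-\tau}/2$, the
bound $\max_{E\in\F_u}Q_E(\rho_U)\gem\Phi_\rho(u)$ holds simultaneously for
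$u=1,2,4,\dots,N^2$.
\end{lmm}
\begin{proof}
Fix $u$ and let $G=\max_{E\in\F_u}Q_E(\rho_U)^{1/4}$. Since $\tau\geq1$, Lemma
\ref{lmm:conc} gives $\Pr[(G-\Ex G)_+^2>c_1^2s]\leq e^{-s}$ for all $s>0$.
Integrating, $\Ex(G-\Ex G)_+^4\leq2c_1^4$. With Lemma \ref{lmm:mean} this yields
\[
(\Phi_\rho(u)/65)^{1/4}\leq(\Ex G^4)^{1/4}\leq\Ex G+2c_1.
\]
By Lemma \ref{lmm:conc} with $s=3\tau$, we have $\Ex G\leq G+2c_1$ except with
probability $e^{-3\tau}$. When this holds, $G\geq1$ implies
$(\Phi_\rho(u)/65)^{1/4}\leq(1+4c_1)G$. There are $2n+1$ values of $u$, and
$(2n+1)e^{-3\tau}\leq e^{-\tau}/2$ because $e^{2\tau}\geq e^{n+1}\geq4n+2$.
\end{proof}

The next two theorems concern a measurement fixed before the state is drawn.

\begin{thr}
\label{thr:moments}
For every $n$ qubit density matrix $\rho$ and every $t\geq1$,
\[
\sup_E\Big(\Ex\,2^{t\,\Sg_E(\rho_U)}\Big)^{1/t}\eqm\Phi_\rho(t).
\]
\end{thr}
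\begin{proof}
By \eqref{eq:SQ} we may replace $2^{\Sg_E}$ with $Q_E$. Let
$Y=Q_E(\rho_U)/(c_2\Phi_\rho(t))$. Lemma \ref{lmm:upper} and \eqref{eq:double}
give $\Pr[Y>4^k]\leq e^{-2^kt}$ for integers $k\geq0$. Hence
\[
\Ex Y^t\leq1+\sum_{k\geq0}\big(4^{k+1}e^{-2^k}\big)^t
\leq\Big(1+\sum_{k\geq0}4^{k+1}e^{-2^k}\Big)^t.
\]
The series converges, which proves the upper bound.

For the lower bound, let $u$ be the largest power of two not exceeding
$\min\{t,N^2\}$, so that $\Phi_\rho(t)\leq4\Phi_\rho(u)$. By Lemma \ref{lmm:mean}
and \eqref{eq:size},
\[
\frac{\Phi_\rho(u)}{65}\leq\Big(\sum_{E\in\F_u}\Ex\,Q_E(\rho_U)^t\Big)^{1/t}
\leq32\max_{E\in\F_u}\big(\Ex\,Q_E(\rho_U)^t\big)^{1/t}.\qedhere
\]
\end{proof}

The theorem of \cite{Eps21} is the case where $t=1$ and $\rho$ is pure. Since
$\Phi_\rho(\sqrt N)\leq2$ for every $\rho$, conditioning on the spectrum gives an
$O(1)$ bound for all $t\leq\sqrt N$ under any unitarily invariant distribution of
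mixed states. Higher moments also control priors that are far from uniform.

\begin{cor}
\label{cor:prior}
Let $\Gamma$ be a distribution on pure states with $\Gamma\leq2^d\Lambda$, where
$d\geq1$. For every POVM $E$, $\int2^{\Sg_E(\psi)}d\Gamma\lem1+d^2/N$.
\end{cor}
\begin{proof}
With $t=d$, the integral is at most
$(\int2^{t\Sg_E}d\Gamma)^{1/t}\leq2(\int2^{t\Sg_E}d\Lambda)^{1/t}$. Apply Theorem
\ref{thr:moments}.
\end{proof}

On pure states, the tail for each individual POVM is governed by one number.

\begin{thr}
\label{thr:tail}
For a POVM $E$, let $\kappa=\max_\psi\Sg_E(\psi)$. Then $\kappa\lea n$. There is a
constant $c$ such that for $c\leq k\leq\kappa-c$,
\[
-\log\Lambda\{\psi:\Sg_E(\psi)\geq k\}\eqm2^{\,n-(\kappa-k)/2}.
\]
The inequality $\gem$ holds for all $k\geq c$.
\end{thr}
\begin{proof}
Lemma \ref{lmm:Q}(a) and \eqref{eq:SQ} give $\kappa\lea n$. Consider the seminorm
$F(\psi)=Q_E(\ket\psi\!\bra\psi)^{1/4}$ on $\mathbb C^N$. On unit vectors it is
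within a constant factor $C$ of $2^{\Sg_E(\psi)/4}$. So its maximum $b$ on the
unit sphere, attained at some $\ket\phi$, is within a factor $C$ of
$2^{\kappa/4}$.

The function $U\mapsto F(U\ket{0^n})$ is $b$-Lipschitz with mean at most
$(2c_0)^{1/4}$. If $c$ is large and $k\geq c$, then $\Sg_E(\psi)\geq k$ forces
$F(\psi)$ to exceed its mean by more than $2^{k/4}/(2C)$. By \eqref{eq:conc}, this
has probability at most $\exp(-N2^{k/2}/(48C^2b^2))$, which proves $\gem$.

By the Hahn--Banach theorem, there is a linear functional $f$ with $|f|\leq F$ and
$f(\phi)=b$. Its Euclidean norm is $b$ and is attained at $\ket\phi$, so
$f(\psi)=b\braket{\phi|\psi}$. Thus $\Sg_E(\psi)\geq k$ whenever
$|\braket{\phi|\psi}|^2\geq\epsilon$, where $\epsilon=C^22^{k/2}/b^2$. If $c$ is
large and $k\leq\kappa-c$, then $\epsilon\leq1/2$. The set of such $\psi$ has
measure $(1-\epsilon)^{N-1}\geq2^{-2\epsilon N}$, which proves $\lem$.
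\end{proof}

We now allow the measurement to depend on the state.

\begin{thr}
\label{thr:main}
There is a constant $c$ such that the following holds for every $n$ and every $n$
qubit density matrix $\rho$, with largest eigenvalue $\lambda_1$. With probability
at least $1-\exp(-2^{n/2}/\lambda_1)$ over a Haar random unitary $U$,
simultaneously for all $s\geq c$,
\[
\Big|\max_{E\,:\,\K(E/n)\leq s}\Sg_E(U\rho U^*)-\log\Phi_\rho(s)\Big|\leq c.
\]
\end{thr}
\begin{proof}
Apply Lemma \ref{lmm:upper} to each POVM $E$ on $n$ qubits, with the parameter
$s_E=\K(E/n)+\tau+1$. The failure probabilities sum to at most
\[
\sum_Ee^{-s_E}\leq e^{-\tau-1}\sum_E2^{-\K(E/n)}\leq e^{-\tau}/2.
\]
Call $U$ \emph{good} if $Q_E(\rho_U)\leq c_2\Phi_\rho(s_E)$ for every $E$ and the
conclusion of Lemma \ref{lmm:lower} holds. Then $U$ is good with probability at
least $1-e^{-\tau}$. Fix a good $U$ and $s\geq c_3$.

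If $\K(E/n)\leq s$, then $s_E\leq4\max\{s,\tau\}$. So \eqref{eq:double} gives
\[
Q_E(\rho_U)\leq16c_2\max\{\Phi_\rho(s),2\}\leq32c_2\Phi_\rho(s).
\]

Conversely, let $u$ be the largest power of two not exceeding
$\min\{s/c_3,N^2\}$. Either $u=N^2$ or $s<2c_3u$, and in both cases
$\Phi_\rho(u)\gem\Phi_\rho(s)$. Since $U$ is good, some $E\in\F_u$ has
$Q_E(\rho_U)\gem\Phi_\rho(s)$, and $\K(E/n)\leq s$ by \eqref{eq:size}. The theorem
now follows from \eqref{eq:SQ}.
\end{proof}

For pure $\rho$ this is the theorem in the introduction. In that case the
exceptional measure cannot be reduced to $\exp(-\omega(2^{n/2}))$. Indeed, the
computational basis measurement has $\K(E/n)=O(1)$. It also has $\kappa\eqa n$,
because some $x\in\{0,1\}^n$ has $\K(x/E)\geq n$. By Theorem \ref{thr:tail}, for
large $n$ its signal exceeds any given constant on a set of measure at least
$\exp(-O(2^{n/2}))$.

Finally, we count gates. A \emph{circuit} consists of Hadamard, phase
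($\mathrm{diag}(1,\sqrt{-1})$) and Toffoli gates. It acts on the $n$ input qubits
and on ancillas prepared in $\ket0$, each of which is touched by some gate. A
subset of the qubits is then measured in the computational basis. Discarding
impossible outcomes, we obtain a POVM with elementary matrices.

\begin{cor}
\label{cor:gates}
There is a constant $c$ such that for all $n$ qubit pure states $\ket\psi$ outside
a set of $\Lambda$-measure at most $\exp(-2^{n/2})$, and all $c\leq k\leq n-c$, the
least number of gates in a circuit whose POVM $E$ has $\Sg_E(\psi)\geq k$ is
$\eqm2^{(n+k)/2}/n$.
\end{cor}
\begin{proof}
Let $\rho$ be pure and let $\ket\psi\!\bra\psi=\rho_U$, where $U$ is good.

A circuit with $g$ gates has at most $n+3g$ qubits, so
$\K(E/n)\lem(g+n)\log(g+n+1)$. If $\Sg_E(\psi)\geq k$ and $c$ is large, Theorem
\ref{thr:main} gives $(g+n)\log(g+n+1)\gem2^{(n+k)/2}$. We may assume $g\leq N$,
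and then $g+n\gem2^{(n+k)/2}/n$. The right side is $\gem2^{k/2}n$, so the term $n$
can be dropped when $c$ is large.

Conversely, for each power of two $u\leq N$, some $E^W\in\F_u$ has signal at least
$2\log u-n-O(1)$. Since $k\leq n-c$, we can make this at least $k$ with
$u\eqm2^{(n+k)/2}$ and $\sqrt N\leq u\leq N$. Here $j=1$, so each $W_z$ is a fourth
root of unity. To perform $E^W$, multiply $\ket z$ by $\overline{W_z}$, apply
Hadamard gates to the first $\log u$ qubits, and measure the $n$ input qubits. The
multiplier is determined by two Boolean functions of $\log u$ bits. By Lupanov's
theorem \cite{Lup58}, every Boolean function of $l$ bits has a Boolean circuit of
size $O(2^l/l)$. Computing both functions reversibly, applying phase gates and
uncomputing \cite{Ben73} therefore takes $O(u/\log u)$ gates. The total is
$O(2^{(n+k)/2}/n)$.
\end{proof}

Theorem \ref{thr:main} describes three regimes for a typical pure state. Up to
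$2^{n/2}$ bits of description, even an apparatus designed for the state produces
only $O(1)$ bits of signal. Between $2^{n/2}$ and $2^n$, the signal grows at the
rate of two bits per doubling of the description. After that it stays at
$n\pm O(1)$. For a mixed state the growth can continue past $2^n$, with one more
eigenvalue entering the profile for every $2^n$ bits, until the signal reaches
$n+\log\Tr\rho^2\pm O(1)$.

\appendix
\section{Approximation of Blocks of Random Unitaries}

This appendix proves the two standard facts about unitaries used in Lemma
\ref{lmm:mean}.

\begin{lmm}
\label{lmm:net}
There are sets $\Net_j$ of at most $2^{5j^2}$ elementary $j\times j$ unitaries,
computably enumerable uniformly in $j$, such that every complex $j\times j$ matrix
$B$ has $\re\Tr W^*B\geq\|B\|_1/2$ for some $W\in\Net_j$. The set $\Net_1$ consists
of the fourth roots of unity.
\end{lmm}
\begin{proof}
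The case $j=1$ holds because $\cos(\pi/4)\geq1/2$. For $j\geq2$, enumerate the
elementary unitaries, and keep each one whose operator norm distance from all those
already kept exceeds $1/2$. This test is decidable, since $\|A\|_\infty\leq1/2$
exactly when $I/4-A^*A$ is positive semidefinite. The balls of radius $1/4$ around
the kept matrices are disjoint and lie in a ball of radius $5/4$, in real dimension
$2j^2$. So at most $5^{2j^2}\leq2^{5j^2}$ matrices are kept.

The elementary unitaries are dense in the unitary group, as they include
$(I-A)(I+A)^{-1}$ for every elementary skew-Hermitian $A$. Since $\Net_j$ is finite,
every unitary is within distance $1/2$ of one of its members. Write $B=W_0|B|$ with
$W_0$ unitary, and choose $W\in\Net_j$ with $\|W-W_0\|_\infty\leq1/2$. Then
$\re\Tr W^*B\geq\|B\|_1-\|W-W_0\|_\infty\|B\|_1\geq\|B\|_1/2$.
\end{proof}

\begin{lmm}
\label{lmm:block}
If $B$ is the upper left $j\times j$ corner of a Haar random $N\times N$ unitary
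$V$, then $\Ex\|B\|_1\geq\sqrt{j^3/(2N)}$.
\end{lmm}
\begin{proof}
Let $\Pi$ project onto the first $j$ coordinates, let $R=V\Pi V^*$, and let $S$ swap
the factors of $\mathbb C^N\otimes\mathbb C^N$. Then
$\Ex\|B\|_2^2=\Ex\Tr\Pi R=j^2/N$.

The matrix $\Ex(R\otimes R)$ commutes with every $U\otimes U$, so by Schur--Weyl
duality it equals $\beta I+\gamma S$. Taking traces against $I$ and $S$ gives
$\beta N^2+\gamma N=j^2$ and $\beta N+\gamma N^2=j$. The solutions
$\beta=j(jN-1)/(N^3-N)$ and $\gamma=j(N-j)/(N^3-N)$ are nonnegative, so
$\beta\leq j^2/N^2$ and $\gamma\leq j/N^2$. Therefore
\[
\Ex\|B\|_4^4=\Ex\Tr\big[(\Pi\otimes\Pi)(R\otimes R)S\big]
=\beta j+\gamma j^2\leq2j^3/N^2.
\]
H\"older's inequality, applied to the singular values, gives
$\Ex\|B\|_2^2\leq(\Ex\|B\|_1)^{2/3}(\Ex\|B\|_4^4)^{1/3}$. Hence
$\Ex\|B\|_1\geq(j^2/N)^{3/2}(2j^3/N^2)^{-1/2}=\sqrt{j^3/(2N)}$.
\end{proof}

\end{document}
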